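\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vA}{\overrightarrow{A}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Phase retrievable quantum channels and the spectral theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Han proved that a quantum channel with Kraus operators $A_1,A_2$ is phase retrievable exactly when $A_1+\lambda A_2$ and $-\bar\lambda A_1+A_2$ are never both non-injective. We give a short proof of this theorem. Two pure states with the same output give rise to a unitary matrix, and its eigenvectors are the coefficients of the non-injective combinations. The argument has no case distinctions and computes no eigenvalues. It applies to every Choi rank and gives a similar criterion for rank three. We also revisit the relative joint spectrum condition of Liu and Han. We derive its necessity in a few lines, show by an example that its stated sufficiency for real channels fails, and prove a corrected characterization.
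\end{abstract}

\maketitle

\section{Introduction}

A quantum channel carries the states of a system $H_A$ to states of a system $H_B$, and it may send different pure states to the same mixed state. In this paper a channel $\Phi:B(H_A)\to B(H_B)$ is given by finitely many Kraus operators $A_1,\dots,A_r\in B(H_A,H_B)$:
$$
\Phi(T)=\sum_{i=1}^r A_iTA_i^*,\qquad \sum_{i=1}^r A_i^*A_i=I
$$
(cf. \cite{NC}). The least possible $r$ is the Choi rank $Cr(\Phi)$. The output is observed through a positive operator valued measure (POVM), that is, a family of positive self-adjoint operators $F_j$ with sum $I$. The following notion is due to Liu and Han \cite{LH}.

\begin{defi}
The channel $\Phi$ is {\it phase retrievable} if, for some POVM $\{F_j\}$ on $H_B$, the numbers $\langle\Phi^*(F_j)x,x\rangle=\tr(\Phi(x\otimes x)F_j)$ determine each $x\in H_A$ up to a unimodular scalar.
\end{defi}

Our aim is a simpler proof of their characterization of phase retrievable channels of Choi rank two \cite[Theorem 2.2]{LH}. The original proof rests on an explicit calculation of the eigenvalues of a $2\times2$ matrix whose entries satisfy three quadratic equations. It is the only earlier proof we know of, and it is the one outlined in the recent survey \cite[Theorem 3.5]{HL}. Later work has described phase retrievability through complementary channels \cite{LHN}, and has extended it to super operators and to states of bounded rank \cite{CI}. Our proofs use only elementary linear algebra and do not depend on any result of these papers.

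Notations: Hilbert spaces are separable, over $\F=\R$ or $\C$, and inner products are linear in the first variable.
\begin{itemize}
\item $B(H,K)$ -- the bounded operators from $H$ to $K$, with $B(H)=B(H,H)$.
\item $x\otimes y$ -- the operator $z\mapsto\langle z,y\rangle x$.
\item $\rho_x=x\otimes x$, so that $\rho_x=\rho_y$ means $y=\omega x$ for some $|\omega|=1$.
\end{itemize}

\subsection{Phase Retrieval for Real Frames}
Our model is an argument of Balan, Casazza and Edidin \cite{BCE}. If real vectors satisfy $|\langle x,f_j\rangle|=|\langle y,f_j\rangle|$ for all $j$, then there are signs $\omega_j$ such that the $j$-th measurement annihilates $y-\omega_jx$. This leads to the complement property (cf. \cite{LS} for other sets of phases). For a channel the signs are replaced by a unitary matrix, and diagonalizing that matrix brings us back to the situation of frames.

\subsection{Kraus Representations and Orthonormal Bases}
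For $c=(\gamma_1,\dots,\gamma_r)\in\F^r$ and $x\in H_A$, define
$$
A(c)=\sum_{i=1}^r\gamma_iA_i,\qquad W_x:\F^r\to H_B,\quad W_xc=A(c)x .
$$
Then for every orthonormal basis $c_1,\dots,c_r$ of $\F^r$,
\begin{equation}\label{eq-W}
\Phi(x\otimes y)=W_xW_y^*=\sum_{j=1}^r A(c_j)x\otimes A(c_j)y .
\end{equation}
The second equality comes from inserting $I=\sum_jc_j\otimes c_j$ between $W_x$ and $W_y^*$, and taking the standard basis gives the first. The factorization $\Phi(\rho_x)=W_xW_x^*$ is standard (cf. \cite[(2.14)]{HL}). Since $\sum_iA_i^*A_i=I$, we also have
\begin{equation}\label{eq-tr}
\tr\Phi(x\otimes y)=\langle x,y\rangle .
\end{equation}
In particular, $W_x\ne0$ whenever $x\ne0$.

\subsection{Injectivity on Pure States}
The next two facts are known (\cite[Proposition 1.4 and Lemma 2.4]{LH}, \cite[Corollary 3.8]{HL}). We include their proofs, which hold over both fields.

\begin{prop}\label{prop-inj}
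A channel $\Phi$ fails to be phase retrievable if and only if $\Phi(\rho_x)=\Phi(\rho_y)$ for some $x,y$ with $\rho_x\ne\rho_y$.
\end{prop}

\begin{proof}
No POVM separates equal outputs, so it is enough to find one POVM that separates all unequal outputs. Take an orthonormal basis $\{h_m\}$ of $H_B$. List as $f_1,f_2,\dots$ the unit vectors $h_m$, $(h_m+h_n)/\sqrt2$ and, if $\F=\C$, $(h_m+ih_n)/\sqrt2$, where $m<n$. Put $F_j=2^{-j}\rho_{f_j}$ and $F_0=I-\sum_{j\ge1}F_j$. By polarization, the numbers $\tr(TF_j)=2^{-j}\langle Tf_j,f_j\rangle$, $j\geq 1$, determine any self-adjoint $T$.
\end{proof}

\begin{lem}\label{lem-cross}
If $\Phi(u\otimes v)=0$ for some nonzero $u,v$, then $\Phi$ is not phase retrievable.
\end{lem}

\begin{proof}
By \eqref{eq-tr} we have $u\perp v$, so $u+v$ and $u-v$ are linearly independent. They have the same output, because of the identity
\begin{equation}\label{eq-pol}
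\Phi(\rho_{u+v})-\Phi(\rho_{u-v})=2\Phi(u\otimes v)+2\Phi(u\otimes v)^* .
\end{equation}
Now apply Proposition \ref{prop-inj}.
\end{proof}

Section 2.1 contains the new proof of the rank-two theorem. Section 2.2, on which that proof does not depend, treats arbitrary Choi rank. There we consider the second characterization in \cite{LH}, its Theorem 2.5. One direction of that statement is false, so we prove the other direction and then give a corrected equivalence.

\section{Characterizations in terms of Kraus operators}

\subsection{The Case of Two Kraus Operators}

We use the classical unitary freedom in writing a state as a mixture of pure states, which goes back to Schr\"odinger \cite{Sch} and to Hughston, Jozsa and Wootters \cite{HJW}.

\begin{lem}\label{lem-U}
If $X,Y\in B(\C^r,K)$ and $XX^*=YY^*$, then $Y=XU$ for some unitary $U$ on $\C^r$.
\end{lem}

\begin{proof}
Since $\|X^*h\|=\|Y^*h\|$ for all $h\in K$, the map $X^*h\mapsto Y^*h$ is a well-defined linear isometry between two subspaces of $\C^r$. Extend it to a unitary $V$ on $\C^r$. Then $Y^*=VX^*$, and we take $U=V^*$.
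\end{proof}

\begin{theo}[Liu and Han]\label{thm-main}
A channel $\Phi$ between complex Hilbert spaces with Kraus operators $A_1,A_2$ is phase retrievable if and only if, for each $\lambda\in\C$, at least one of $A_1+\lambda A_2$ and $-\bar\lambda A_1+A_2$ is injective.
\end{theo}

\begin{proof}
Up to order and scaling, the orthogonal bases of $\C^2$ are the pairs $(1,\lambda)$, $(-\bar\lambda,1)$. So we must show that $\Phi$ fails to be phase retrievable if and only if $A(c_1)$ and $A(c_2)$ are both non-injective for some orthonormal basis $c_1,c_2$.

Suppose that $\Phi$ is not phase retrievable. By Proposition \ref{prop-inj} and \eqref{eq-W}, there are $x,y$ with $\rho_x\ne\rho_y$ and $W_xW_x^*=W_yW_y^*$. Hence $W_y=W_xU$ with $U$ unitary. Choose an orthonormal basis of eigenvectors, $Uc_j=\omega_jc_j$. Then
\begin{equation}\label{eq-key}
A(c_j)(y-\omega_jx)=W_yc_j-W_xUc_j=0 ,
\end{equation}
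and $y-\omega_jx\ne0$ because $|\omega_j|=1$ and $\rho_x\ne\rho_y$. So no $A(c_j)$ is injective.

Conversely, suppose that $A(c_1)u=0=A(c_2)v$ with $u,v\ne0$. Then both terms in the expansion \eqref{eq-W} of $\Phi(u\otimes v)$ vanish, so $\Phi$ is not phase retrievable by Lemma \ref{lem-cross}.
\end{proof}

\begin{rem}
The last paragraph is the cancellation already used in \cite{LH}, and the reading of the condition in terms of orthogonal combinations is pointed out in \cite[Section 3.2]{HL}. The new step is \eqref{eq-key}. For that direction, \cite{LH} singles out an injective Kraus operator, distinguishes cases by the rank of the output, and derives quadratic equations for a $2\times2$ matrix. It then computes that the eigenvalues satisfy $\lambda_1\bar\lambda_2=-1$ \cite[Lemma 2.1]{LH}, and turns the eigenvectors into kernel vectors by means of a left inverse. The relation $\lambda_1\bar\lambda_2=-1$ says that $(-\lambda_1,1)\perp(-\lambda_2,1)$. In the proof above, this orthogonality is supplied by the spectral theorem.
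\end{rem}

\subsection{The case of arbitrary Choi rank}

From now on the Hilbert spaces are finite dimensional. For $\Omega\subseteq\{1,\dots,r\}$, let $\vA_\Omega$ be the column $(A_i)_{i\in\Omega}$. The {\it relative left joint spectrum} $\sigma_\ell(\vA_\Omega,\vA_{\Omega^c})$ of \cite{LH} consists of the matrices $\Lambda=(\lambda_{ij})_{i\in\Omega,\,j\in\Omega^c}$ over $\F$ for which the column operator $\vA_\Omega-\Lambda\vA_{\Omega^c}$ is not left invertible, that is, has a nonzero kernel.

The following result combines \cite[Corollary 2.6]{LH}, in the form given in \cite[Theorem 3.7]{HL}, with the necessity part of \cite[Theorem 2.5]{LH}. The factorization \eqref{eq-W} reduces the two calculations made there to a statement about one subspace.

\begin{theo}[Liu and Han]\label{thm-spec}
For a real or complex channel $\Phi$, the following are equivalent:

(i) $\Phi(x\otimes y)\ne0$ for all nonzero $x,y$.

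(ii) There are no nonempty proper subset $\Omega$ and matrix $\Lambda$ with both $\Lambda\in\sigma_\ell(\vA_\Omega,\vA_{\Omega^c})$ and $-\Lambda^*\in\sigma_\ell(\vA_{\Omega^c},\vA_\Omega)$.

Every phase retrievable channel satisfies these conditions.
\end{theo}

\begin{proof}
Fix $x,y\ne0$. The product $W_xW_y^*$ vanishes if and only if $(\ker W_y)^\perp\subseteq\ker W_x$. Equivalently, some subspace $E\subseteq\F^r$ satisfies
$$
W_xE=0\quad\text{and}\quad W_yE^\perp=0 .
$$
Such an $E$ is nonzero and proper, since $W_x,W_y\ne0$. Let $\{e_i\}$ be the standard basis of $\F^r$. By row reduction, the nonzero proper subspaces are exactly those of the form
$$
E=\operatorname{span}\Big\{e_i-\sum_{j\in\Omega^c}\lambda_{ij}e_j:\ i\in\Omega\Big\}
$$
with $\Omega$ nonempty and proper, and then
$$
E^\perp=\operatorname{span}\Big\{e_j+\sum_{i\in\Omega}\bar\lambda_{ij}e_i:\ j\in\Omega^c\Big\}.
$$
The two conditions on $E$ now read $(\vA_\Omega-\Lambda\vA_{\Omega^c})x=0$ and $(\vA_{\Omega^c}+\Lambda^*\vA_\Omega)y=0$. This proves the equivalence. The last assertion is Lemma \ref{lem-cross}.
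\end{proof}

\subsubsection{Real Hilbert spaces}

In \cite[Theorem 2.5]{LH}, condition (ii) is also stated to be sufficient for the phase retrievability of a real channel. The later survey asserts only necessity over $\R$ \cite[Corollary 3.8]{HL}, and sufficiency does in fact fail.

\begin{exam}\label{ex-rot}
On $\R^2$ let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $A_1=I/\sqrt2$ and $A_2=J/\sqrt2$. For a unit vector $x$, the matrix $\sqrt2\,W_x$ has the orthonormal columns $x$ and $Jx$. Therefore $\Phi(x\otimes y)=W_xW_y^*$ is invertible for all $x,y\ne0$, and the conditions of Theorem \ref{thm-spec} hold. But $\Phi(\rho_x)=I/2$ for every unit vector $x$, so $\Phi$ is not phase retrievable.
\end{exam}

\begin{rem}
The gap is in the proof of \cite[Lemma 2.4]{LH}, which uses a POVM spanning $B(H_B)$. A real POVM spans only symmetric operators (cf. \cite[Section 2]{CI}).

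Allowing complex matrices and vectors in (ii) does not restore sufficiency. Let $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\rho_{e_1}-\rho_{e_2}$. The real channel with Kraus operators $I/\sqrt2,\ P/2,\ J/2$ maps $I,P,J,Z$ to $I,P/2,J/2,0$. Over either field its kernel is spanned by $Z$, and so contains no rank-one operator. Yet $\Phi(\rho_{e_1})=\Phi(\rho_{e_2})$.
\end{rem}

What is missing from (ii) is a skew-symmetric term, in the spirit of the skew-commutativity that \cite[Section 2.2.2]{LH} considers for complex channels. In the next theorem $\Omega^c$ may be empty, in which case $\Lambda$ and the second equation are omitted.

\begin{theo}\label{thm-real}
A real channel $\Phi$ fails to be phase retrievable if and only if there are a nonempty set $\Omega$, a real matrix $\Lambda$, a real skew-symmetric matrix $S=(s_{il})_{i,l\in\Omega}$ and nonzero vectors $x,y$ such that
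\begin{equation}\label{eq-real}
(\vA_\Omega-\Lambda\vA_{\Omega^c})x=S\vA_\Omega y,\qquad(\vA_{\Omega^c}+\Lambda^*\vA_\Omega)y=0 .
\end{equation}
\end{theo}

\begin{proof}
Any two vectors can be written as $x+y$ and $x-y$, and over $\R$ we have $\rho_{x+y}\ne\rho_{x-y}$ exactly when $x,y\ne0$. By Proposition \ref{prop-inj} and \eqref{eq-pol}, $\Phi$ therefore fails to be phase retrievable if and only if $T=\Phi(x\otimes y)$ is skew-symmetric for some $x,y\ne0$. Whenever the second equation in \eqref{eq-real} holds, substituting it into $T=\sum_iA_ix\otimes A_iy$ gives
$$
T=\sum_{i\in\Omega}z_i\otimes A_iy,\qquad\text{where}\quad z_i=A_ix-\sum_{j\in\Omega^c}\lambda_{ij}A_jx .
$$
If the first equation holds as well, then $T=\sum_{i,l}s_{il}\,A_ly\otimes A_iy$ is skew-symmetric.

Conversely, let $T=-T^*$. Choose $\Omega$ so that $\{A_iy\}_{i\in\Omega}$ is a basis of the nonzero space $M=\operatorname{span}\{A_1y,\dots,A_ry\}$, and define $\Lambda$ by the second equation. Linear independence of this basis shows that every $z_i$ lies in the range of $T$. That range equals the range of $T^*$, which is contained in $M$. Hence $z_i=\sum_ls_{il}A_ly$ for some real matrix $S$, which is the first equation. Finally,
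$$
0=T+T^*=\sum_{i,l\in\Omega}(s_{il}+s_{li})\,A_ly\otimes A_iy ,
$$
and the operators $A_ly\otimes A_iy$ are linearly independent. So $S$ is skew-symmetric.
\end{proof}

Condition (ii) of Theorem \ref{thm-spec} excludes only the solutions of \eqref{eq-real} with $S=0$. Example \ref{ex-rot} has the solution $\Omega=\{1,2\}$, $S=-J$, $x=Jy$.

\subsubsection{Complex Hilbert spaces}

The derivation of \eqref{eq-key} did not use $r=2$, and it gives a characterization for every Choi rank.

\begin{theo}\label{thm-complex}
A complex channel $\Phi$ fails to be phase retrievable if and only if there are an orthonormal basis $c_1,\dots,c_r$ of $\C^r$ and $\C$-linearly independent $u,v\in H_A$ such that each $A(c_j)$ annihilates a nonzero vector of the real plane $\R u+\R v$.
\end{theo}

\begin{proof}
The substitution $u=y-x$, $v=-i(x+y)$ is a bijection of the set of linearly independent pairs, and
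$$
e^{-i\theta}(y-e^{2i\theta}x)=(\cos\theta)u+(\sin\theta)v\qquad(\theta\in\R).
$$
So the stated condition says that $A(c_j)y=\omega_jA(c_j)x$ for all $j$, for some orthonormal basis $\{c_j\}$, unimodular scalars $\omega_j$ and linearly independent $x,y$. If this holds, then $\Phi(\rho_x)=\Phi(\rho_y)$ by \eqref{eq-W}, and $\Phi$ is not phase retrievable.

Conversely, suppose that $\Phi(\rho_x)=\Phi(\rho_y)$ and $\rho_x\ne\rho_y$. Then $\|x\|=\|y\|$ by \eqref{eq-tr}, so $x$ and $y$ are linearly independent. Lemma \ref{lem-U} and the spectral theorem provide the $c_j$ and $\omega_j$, as in \eqref{eq-key}.
\end{proof}

For three Kraus operators, the joint spectrum condition is known not to be sufficient (\cite[Example 2.1]{LH}, \cite[Example 3.9]{HL}). Theorem \ref{thm-main} nevertheless has a direct analogue.

\begin{coro}
A complex channel with three Kraus operators is phase retrievable if and only if, for every orthonormal basis $c_1,c_2,c_3$ of $\C^3$, any three nonzero vectors $z_j\in\ker A(c_j)$, $j=1,2,3$, are linearly independent.
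\end{coro}

\begin{proof}
If the channel is not phase retrievable, Theorem \ref{thm-complex} gives three such vectors in a two-dimensional space. Conversely, let $z_1,z_2,z_3$ be such vectors and suppose that they are linearly dependent. They are not all proportional, since that would give $W_{z_1}=0$. After relabeling, $z_1,z_2$ are independent and $z_3=\alpha z_1+\beta z_2$. Multiplying $z_1$ and $z_2$ by unimodular scalars, we may assume that $\alpha,\beta$ are real. Now apply Theorem \ref{thm-complex} with $u=z_1$ and $v=z_2$.
\end{proof}

\end{document}
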